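# The optimal convex M-estimator for arbitrary signal and noise in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Advani and Ganguli argued that convex M-estimation can match Bayesian inference in high dimensions when the signal distribution and the likelihood are log-concave. They left open what the best M-estimator is, and how much it loses, when log-concavity fails, as it does for sparse signals. We solve this problem for Gaussian measurements, any signal distribution with four moments, and any measurement channel. A variational formula in two scalar monotone functions gives the exact measurement density at which convex M-estimation can reach a given mean squared error. Above this density, a separable loss and regularizer built from the formula reach that error. Below it, every convex loss and regularizer fail, including those that are nonseparable, nonsmooth, or dependent on the dimension. The formula determines exactly when convex optimization is as efficient as Bayesian message passing. It also shows that, for sparse signals with continuous symmetric amplitudes, no convex M-estimator improves on the Donoho–Tanner threshold. The proof rests on a finite-dimensional inequality: the law of the solution of a strongly convex-concave Gaussian saddle point problem is dominated, on every event and with an explicit weight, by the law of the solution of Gordon's auxiliary problem.

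## 1 Introduction

In many experiments the number $N$ of measurements is comparable to the number $P$ of unknowns. The choice of estimator then affects the error at leading order. We study the limit $N,P\to\infty$ with measurement density $N/P\to\alpha\in(0,\infty)$.

An unknown signal $s^0\in\mathbb R^P$ generates conditionally independent outputs

$$y_\mu\sim P_{y|z}(\cdot\mid z_\mu),\qquad z=Xs^0,\qquad \mu=1,\dots,N. \tag{1}$$

The entries of $X$ are iid $\mathcal N(0,1/P)$. The components of $s^0$ are iid from $P_s$, independent of $X$, with finite fourth moment, second moment $\kappa$ and variance $\sigma_s^2>0$. The channel $P_{y|z}$ is an arbitrary Markov kernel. We write $|u|$ for the Euclidean norm. For vectors of either length, we put $\langle u,u'\rangle=u\cdot u'/P$ and $\|u\|^2=\langle u,u\rangle$. The error of an estimate $\hat s$ is $\|\hat s-s^0\|^2$.

The posterior mean attains the minimal mean squared error (MMSE), but requires a $P$-dimensional integral. The usual alternative is a *convex M-estimator*,

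$$\hat s=\arg\min_{s\in\mathbb R^P}\ \big[\mathcal L(y,Xs)+\sigma(y,s)\big]. \tag{2}$$

We allow any measurable loss $\mathcal L$ and regularizer $\sigma$ that are closed, proper and convex in their second arguments. They may take the value $+\infty$, and may depend on $N$, $P$, $P_s$ and $P_{y|z}$. Ties are broken by least norm, and the absence of a minimizer counts as failure. The familiar estimators, such as the LASSO and logistic regression, are *separable*:

$$\hat s=\arg\min_s\ \Big[\sum_{\mu}\mathcal L(y_\mu,(Xs)_\mu)+\sum_i\sigma(s_i)\Big]. \tag{3}$$

Advani and Ganguli [1] asked how to choose the best such estimator for a given model (1). For log-concave models, they derived heuristically a choice that attains the MMSE. They closed by asking for the optimal estimator for sparse signals, and for its gap to Bayesian inference. We answer both questions for every model (1), with optimality holding over the whole class (2).

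### 1.1 Related work and Outline

Optimal convex losses under log-concavity conditions were found for unregularized regression in [2] and for ridge-regularized problems in [3]; see also [4]. Loss and regularizer were optimized jointly, by heuristic methods, in [1, 5]. Feng, Kao, Xu and Samworth [6] found the optimal convex loss for non-log-concave noise in fixed dimension.

The closest work is that of Celentano and Montanari [7]. They treat linear measurements, the squared loss, and permutation-invariant convex regularizers satisfying a bounded width condition. They prove a lower bound on the error and show that it is tight under further conditions. They also identify log-concavity of the Gaussian-smoothed prior as the criterion for matching Bayesian approximate message passing (bAMP). Celentano [8] showed that permutation-invariant regularizers behave like separable ones. Tan, Yang and Rush [9] extended the criterion to rotationally invariant designs, for the squared loss and separable regularizers. Here the loss is optimized too, the channel is arbitrary, and no symmetry or width condition is imposed. The upper and lower bounds match whether or not there is a gap to bAMP.

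The auxiliary problem we use comes from the convex Gaussian min-max theorem [10, 11, 12]. Its relation to message passing fixed points is developed in [13]. That theorem compares optimal *values*, so locating an optimizer requires a curvature estimate, and none holds uniformly over (2). We compare the laws of the *optimizers* directly. Our calculation is of Kac–Rice type. Such calculations were used for empirical risks in [14, 15], at exponential accuracy and for smooth separable functions. The conic kinematic formula used in [16] is an earlier exact result requiring only convexity. The expansion of an expected determinant over matchings goes back to [17].

Section 2 gives the comparison inequality and a reduction to scalar functions. Section 3 states the main theorem. Section 4 determines the gap to Bayesian inference, and Section 5 is a discussion. The longer proofs are in the supplementary material (SM) following the references.

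## 2 A formulation of M-estimation through Gaussian fields

### 2.1 From a Gaussian matrix to two Gaussian vectors

Let $W\in\mathbb R^{n\times p}$, $g\in\mathbb R^p$ and $e\in\mathbb R^n$ have independent standard Gaussian entries. For $x=(s,\rho,t)\in\mathbb R^p\times\mathbb R^n\times\mathbb R^d$, define

$$Kx=(W^T\rho,\,-Ws,\,0),\qquad \mathcal K(x)=\Big(|\rho|\big(g-a\tfrac{s}{|s|}\big),\ |s|\big(e-b\tfrac{\rho}{|\rho|}\big),\ 0\Big), \tag{4}$$

where $a=e\cdot\rho/|\rho|$ and $b=g\cdot s/|s|$.

Let $T$ be a maximal, strongly monotone operator, for example the saddle subdifferential of a strongly convex-concave function. Since $K$ is skew, $Kx\in T(x)$ has exactly one solution, the *primary solution*. An *auxiliary solution* is a point with $s\ne0$, $\rho\ne0$, $a\ge0$, $b\ge0$ and $\mathcal K(x)\in T(x)$.

**Theorem 1.** *There is at most one auxiliary solution $\tilde x$. For every Borel set $E$, the primary solution $x$ satisfies*

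$$\mathbb P\big((x,Kx)\in E,\ s\neq0,\ \rho\ne0\big)\ \le\ \sqrt{2\pi}\ \mathbb E\Big[(a+b)\,\mathbf 1\{\tilde x\text{ exists},\ (\tilde x,\mathcal K(\tilde x))\in E\}\Big].$$

The proof is in SM A. The modulus of strong monotonicity does not appear in the bound, which will let us pass to arbitrary convex functions.

Call the program (2) *regular* if $\sigma$ is strongly convex and $\mathcal L$ has a Lipschitz gradient. We suppress the argument $y$, and write $\perp$ for projection orthogonal to $s^0$. The optimality conditions for a minimizer $S$ are $X^TR\in\partial\sigma(S)$ and $R=-\nabla\mathcal L(XS)$. Conditionally on $(s^0,z,y)$, the corresponding auxiliary equations are

$$\|R\|\,w^\perp+\beta s^0-AS\in\partial\sigma(S),\qquad R=-\nabla\mathcal L\big(\theta z+\|S^\perp\|\,w'+BR\big), \tag{5}$$

where $w\in\mathbb R^P$ and $w'\in\mathbb R^N$ are independent standard Gaussian vectors, and

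$$\theta=\frac{\langle s^0,S\rangle}{\|s^0\|^2},\quad A=-\frac{\langle w',R\rangle}{\|S^\perp\|}\ge0,\quad B=\frac{\langle w,S^\perp\rangle}{\|R\|}\ge0,\quad \beta=A\theta+\frac{\langle z,R\rangle}{\|s^0\|^2}. \tag{6}$$

These have the form of the message passing fixed point equations in [1], with Gaussian vectors appearing exactly at finite size. By Cauchy–Schwarz, any event $E$ concerning $(S,s^0,z,y)$ satisfies

$$\mathbb P_{\rm primary}(E,\ S^\perp\ne0,\ R\ne0)\le\sqrt{4\pi(N+P)}\ \ \mathbb P_{\rm auxiliary}(E)^{1/2}. \tag{7}$$

### 2.2 From arbitrary convex functions to scalar correctors

The two equations in (5) have a common form. Let $(y_i,x_i,w_i)$, $i\le n$, be iid copies of $(y,x,w)$, where $\mathbb Ex^2<\infty$ and $w$ is standard Gaussian and independent of $(y,x)$. For a parameter $\pi=(\theta,\tau,A)$ with $\tau>0$ and $A\ge0$, put $h=\theta x+\tau w$.

Let $\varphi$ be a closed proper convex function on $\mathbb R^n$, which may depend on $(y_i)$ and on independent randomness. Call $u\in\mathbb R^n$ a *response* with parameter $\pi$ if

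$$h-Au\in\nu\,\partial\varphi(cu)\qquad\text{or}\qquad \nu u\in\partial\varphi\big(c(h-Au)\big) \tag{8}$$

for some $\nu>0$ and $c\in[1/n,n]$. Its *statistics* are $(x\cdot u,\ w\cdot u,\ |u|^2)/n$. The statistics available to scalar functions form the convex set

$$\mathcal S(\pi)=\big\{(\mathbb E\,xf,\ \mathbb E\,wf,\ k_3):\ f=f(y,h)\text{ nondecreasing in }h,\ \operatorname{Lip}f\le1/A,\ \mathbb Ef^2\le k_3\big\}.$$

Throughout, Lipschitz constants and derivatives refer to the last argument, and Lipschitz constants are uniform in $y$.

**Lemma 2.** *The set $\{(\pi,k):k\in\mathcal S(\pi)\}$ is relatively closed in $\{\tau>0\}$. Suppose $k\notin\mathcal S(\pi)$. Then there are a neighborhood $O$ of $(\pi,k)$, a constant $c_0>0$, and events $\mathcal G_n$ determined by $(y_i,x_i)_{i\le n}$ with $\mathbb P(\mathcal G_n)\to1$, such that for all large $n$,*

$$\sup_\varphi\ \mathbb P\big(\mathcal G_n,\text{ and some response has its parameter and statistics in }O\big)\le e^{-c_0n}.$$

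Thus coupling the coordinates gains nothing, even when $\nu$ is chosen from the data over an unbounded range. The proof is in SM B.

## 3 The optimal convex M-estimator

Fix a target error $v\in(0,\sigma_s^2)$, and put $q=\kappa-v$. We use two scalar channels:

$$h=s^0+\sqrt\lambda\,w,\qquad\qquad \eta=\frac q\kappa\,z+\sqrt{\frac{qv}{\kappa}}\,w'.$$

Here $s^0\sim P_s$, $z\sim\mathcal N(0,\kappa)$, $y\sim P_{y|z}(\cdot\mid z)$, and $w,w'$ are independent standard Gaussians. The residual $z-\eta$ has variance $v$ and is independent of $\eta$.

A *signal corrector* is a nondecreasing function $f(h)$. A *measurement corrector* is a function $\Gamma(y,\eta)$ that is nonincreasing in $\eta$. Both are square integrable. Their mean slopes are defined by Gaussian integration by parts, so jumps are allowed. Define

$$\boxed{\ \alpha^*(v)=\inf_{\lambda>0,\,f,\,\Gamma}\ \max\Big\{\frac{\mathbb E\,\Gamma^2}{\lambda},\ \ \mathbb Ef'\cdot\operatorname{Lip}\Gamma\Big\}\ } \tag{9}$$

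where the infimum is subject to

$$\mathbb E\,s^0f=q,\qquad \mathbb Ef^2\le q,\qquad \mathbb E\,(z-\eta)\Gamma=v,\qquad \operatorname{Lip}f\cdot\mathbb E|\Gamma'|\le1. \tag{10}$$

We use the conventions $\infty\cdot0=0$ and $\inf\emptyset=\infty$. Once $\lambda$, the mean slopes and the Lipschitz bounds are fixed, finding each corrector is a convex quadratic problem.

**Theorem 3.** *Consider any model (1) and any $v\in(0,\sigma_s^2)$.*

*(i) If $\alpha<\alpha^*(v)$, there is $\delta>0$ such that*

$$\sup_{\mathcal L,\sigma}\ \mathbb P\big(\|\hat s-s^0\|^2<v+\delta\big)\longrightarrow0,$$

*where the supremum runs over all convex M-estimators (2).*

*(ii) If $\alpha>\alpha^*(v)$, there is a regular separable estimator (3), with $\mathcal L$ and $\sigma$ independent of the dimension, whose error converges in probability to a limit at most $v$.*

The two parts are proved in SM C and SM D. Together they imply that $\alpha^*$ is nonincreasing.

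To describe the estimator, we rewrite (9). Consider a nondecreasing $F(H)$ and a nonincreasing $G(y,\Omega)$, with inputs

$$H=\beta s^0+\hat\tau w,\qquad \Omega=(m/\kappa)z+\tau w',$$

that satisfy

$$\mathbb E\,s^0F=m,\qquad \mathbb EF'=B,\qquad -\alpha\,\mathbb EG'=A,\qquad \alpha\,\mathbb E\,zG=\beta\kappa-Am, \tag{11}$$

$$\operatorname{Lip}F\le1/A,\qquad \operatorname{Lip}G\le1/B,\qquad \mathbb EF^2\le m^2/\kappa+\tau^2,\qquad \alpha\,\mathbb EG^2\le\hat\tau^2. \tag{12}$$

Call a solution *normalized* if $m=q$, $\tau^2=qv/\kappa$ and $\hat\tau=1$. In a normalized solution, $F$ is nonconstant and $\beta>0$. Otherwise $\operatorname{Cov}(s^0,F)\le0$, which gives $q\le|\mathbb Es^0|\sqrt q$ and hence $v\ge\sigma_s^2$. Also, (11) gives $\alpha\,\mathbb E(z-\Omega)G=\beta v$. The substitution

$$\lambda=\beta^{-2},\qquad f(h)=F(\beta h),\qquad \Gamma=\alpha G/\beta \tag{13}$$

therefore identifies normalized solutions with feasible points of (9) having value at most $\alpha$.

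When $\alpha>\alpha^*(v)$, there is slack in (12). SM D uses Gaussian smoothing of $F$ and $G$ to turn the two norm inequalities into equalities. Up to a rescaling of the estimate, the regularizer and loss in Theorem 3(ii) are then given by

$$\partial\sigma\big(F(h)\big)\ni h-AF(h),\qquad \mathcal L'\big(y,\ \omega+BG(y,\omega)\big)=-G(y,\omega). \tag{14}$$

This is the inversion of Moreau envelopes used in [1], applied to constrained correctors in place of the Bayesian ones. Flat pieces of $F$ correspond to kinks of $\sigma$, and pieces of maximal slope correspond to linear segments.

## 4 Determining the gap to Bayesian inference

Let $\lambda_v$ be the noise variance at which the scalar MMSE of $s^0$ given $h$ equals $v$. Let $P_y(y\mid\eta,v)$ be the likelihood of $y$ given $\eta$, which is the channel smoothed by a Gaussian of variance $v$. Its score and Fisher information are

$$g_v=\partial_\eta\log P_y(y\mid\eta,v)=\frac{\mathbb E[z-\eta\mid y,\eta]}{v},\qquad J(v)=\mathbb Eg_v^2.$$

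The error $v$ is a fixed point of the bAMP state evolution [1] exactly at the density

$$\alpha_B(v)=\frac1{\lambda_vJ(v)}.$$

When $\alpha_B$ is strictly decreasing, this is also the density at which the MMSE equals $v$, under the regularity hypotheses of [18]. We use this fact only for interpretation.

**Corollary 4.** *We have $\alpha^*(v)\ge\sup_{v\le v'<\sigma_s^2}\alpha_B(v')$. If $J(v)>0$, then $\alpha^*(v)=\alpha_B(v)$ if and only if both of the following hold:*

- *the smoothed prior $P_s*\mathcal N(0,\lambda_v)$ is log-concave;*
- *the smoothed likelihood $P_y(y\mid\cdot,v)$ is log-concave for almost every $y$.*

*Proof.* By (10), $\mathbb E(s^0-f)^2\le v$. So $\lambda\le\lambda_v$, and equality forces $f=\mathbb E[s^0\mid h]$. Also $\mathbb E\,g_v\Gamma=1$. So $\mathbb E\Gamma^2\ge1/J$, and equality forces $\Gamma=g_v/J$. Hence $\alpha^*\ge\alpha_B$, and the first claim follows because $\alpha^*$ is nonincreasing.

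A finite infimum in (9) is attained. Indeed, Cauchy–Schwarz bounds $A$, $B$ and $\beta$ along a minimizing sequence of normalized solutions, and the closedness in Lemma 2 supplies a limiting solution. Thus $\alpha^*=\alpha_B$ requires the two Bayesian correctors above to be feasible.

The function $g_v/J$ is nonincreasing exactly when the smoothed likelihood is log-concave, and its mean slope is $-1$. The last constraint in (10) then reads $\operatorname{Lip}f\le1$. Since $f=h+\lambda_v\,\partial_h\log(P_s*\mathcal N(0,\lambda_v))$, this is log-concavity of the smoothed prior.

Finally, suppose both conditions hold. We have $\mathbb Ef'=v/\lambda_v$. We also have $\operatorname{Lip}g_v\le1/v$, because $\mathbb E[z\mid y,\eta]$ is nondecreasing in $\eta$. So the second term in (9) is at most the first, which equals $\alpha_B$. ∎

Gaussian smoothing preserves log-concavity, so $\alpha^*=\alpha_B$ for the models considered in [1]. If either condition fails, no choice of loss and regularizer removes the gap.

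The formula simplifies for linear measurements. Define

$$D(P_s)=\inf_\sigma\ \mathbb E\,\operatorname{dist}^2\big(w,\partial\sigma(s^0)\big),$$

where $\sigma$ ranges over convex Lipschitz functions on $\mathbb R$.

**Corollary 5.** *Let $y=z+\mathcal N(0,\Delta)$ with $\Delta\ge0$. Then (9) may be restricted to $\Gamma=y-a\eta$ with $a\ge0$, and*

$$1\le\frac{\alpha^*(v)}{\alpha_B(v)}\le\frac{\Delta+\kappa}{\Delta+v}.$$

*If $\Delta=0$, then $\lim_{v\downarrow0}\alpha^*(v)=D(P_s)$.*

*Proof.* The variables $(y,z,\eta)$ are jointly Gaussian. By (10), the projection of a feasible $\Gamma$ onto their linear span is $y-a\eta$, with $a=\mathbb E|\Gamma'|$. This projection is feasible and increases neither term of (9). Its second moment is $\Delta+v+(1-a)^2q$. Taking $a=0$, $\lambda=\lambda_v$ and $f=\mathbb E[s^0\mid h]$ gives the upper bound on the ratio.

Now let $\Delta=0$, and take minimizers of (9) as $v\downarrow0$, so that $\lambda\le\lambda_v\to0$. By (10), $u_v(h)=(h-af(h))/\sqrt\lambda$ is nondecreasing, and

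$$\alpha^*(v)\ \ge\ \frac{\mathbb E(s^0-af)^2}{\lambda}\ =\ \mathbb E\big(w-u_v(s^0+\sqrt\lambda w)\big)^2.$$

By Helly's theorem, a subsequence of $u_v$ converges to a nondecreasing function $u$ with values in $[-\infty,\infty]$. All limit points of $u_v(s^0+\sqrt\lambda w)$ lie in $[u(s^0-),u(s^0+)]$. Fatou's lemma, followed by truncation of $u$, gives $\lim\alpha^*(v)\ge D(P_s)$.

Conversely, minimize $\sum_i\sigma(s_i)$ subject to $Xs=y$. By [16, Theorem II], this recovers $s^0$ with probability tending to one if $N$ exceeds the statistical dimension of the descent cone by a positive multiple of $P$. That dimension is at most $\sum_i\mathbb E_w\operatorname{dist}^2(w,\partial\sigma(s^0_i))$. Theorem 3(i) then gives $\alpha^*(v)\le D(P_s)$ for every $v$. ∎

For example, let $P_s=(1-\epsilon)\delta_0+\epsilon Q$, where $Q$ is symmetric and has no atoms. Away from zero, a subgradient $u$ contributes $1+u^2$ to $D$. It is therefore best to keep $u$ constant on each half line, and

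$$D(P_s)=\min_{t\ge0}\ \big[\epsilon(1+t^2)+2(1-\epsilon)\,\mathbb E(w-t)_+^2\big].$$

This is the Donoho–Tanner threshold for $\ell_1$ minimization [16, 19]. Even with $Q$ known, no convex M-estimator achieves vanishing error below it. Unrestricted estimators need only $\alpha>\epsilon$ [20].

## 5 Discussion

Theorem 3 reduces the design of a convex M-estimator to the choice of two scalar correctors. Convexity imposes monotonicity on each, and bounds the largest slope of each in terms of the mean slope of the other. The equivalence of [1] holds exactly when the Bayesian correctors already obey these constraints. Otherwise (9) gives their cost in measurements.

The theorem makes no claim exactly at $\alpha=\alpha^*(v)$. It does not cover regularizers that depend on $X$, nonconvex objectives, or nonlinear processing of the minimizer. Gaussianity of $X$ is used essentially in Theorem 1. It would be interesting to know for which other designs the bound holds uniformly over all convex losses and regularizers.

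# Supplementary material

## A The comparison inequality

### A.1 Proof of Theorem 1

**Uniqueness.** For two points $x,x'$, let $c_s$ be the cosine between $s$ and $s'$, and $c_\rho$ the cosine between $\rho$ and $\rho'$. Since $x\cdot\mathcal K(x)=0$, direct expansion gives

$$\begin{aligned}(x-x')\cdot(\mathcal K(x)-\mathcal K(x'))={}&-|s||\rho'|\,\big[b(1-c_\rho)+a'(1-c_s)\big]\\&-|s'||\rho|\,\big[b'(1-c_\rho)+a(1-c_s)\big].\end{aligned} \tag{15}$$

For two auxiliary solutions this is nonpositive. Strong monotonicity of $T$ forces $x=x'$.

**A pointwise inequality.** Fix $x$ with $s,\rho\ne0$, a matrix $M$ whose symmetric part is positive definite, and a function $\psi\ge0$. We claim that

$$\mathbb E\big[\psi(Kx)\det(M-K)\big]\le\sqrt{2\pi}\ \mathbb E\big[(a+b)\mathbf 1_{a,b>0}\ \psi(\mathcal K(x))\det(M-\nabla\mathcal K(x))\big]. \tag{16}$$

Choose orthonormal bases beginning with $s/|s|$ and $\rho/|\rho|$, and write

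$$W=\begin{pmatrix}\gamma&u^T\\-u'&W_1\end{pmatrix},\qquad g=(b,u),\qquad e=(a,u').$$

We may use the same standard Gaussian vectors $u,u'$ on both sides of (16), and we condition on them. Then $Kx=(|\rho|(\gamma,u),\ |s|(-\gamma,u'),\ 0)$. The vector $\mathcal K(x)$ is the same expression with $\gamma=b-a$.

Let $K_\gamma$ be $K$ with $W_1$ set to zero. Let $\Pi_s$ and $\Pi_\rho$ project onto the complements of $s$ and $\rho$ within their own blocks. Differentiating (4) gives

$$M-\nabla\mathcal K(x)=M-K_{b-a}+A\Pi_s+B\Pi_\rho,\qquad A=a\frac{|\rho|}{|s|},\quad B=b\frac{|s|}{|\rho|}.$$

Let $c_{jl}(\gamma)$ be the sum of the principal minors of $M-K_\gamma$ obtained by deleting $j$ coordinates in the range of $\Pi_s$ and $l$ in the range of $\Pi_\rho$. These minors are positive, because $M-K_\gamma$ has positive definite symmetric part. Hence, for $a,b>0$,

$$\det(M-\nabla\mathcal K(x))=\sum_{j,l}c_{jl}(b-a)A^jB^l\ \ge\ \sum_jc_{jj}(b-a)\,(ab)^j. \tag{17}$$

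Each entry of $W_1$ occurs twice in $M-K$, in transposed positions and with opposite signs. In the permutation expansion of the determinant, a term survives averaging over $W_1$ only if it uses both occurrences or neither, for every entry. Using both produces a transposition, with total expected factor $+1$. The surviving terms are therefore indexed by matchings, each multiplied by the complementary principal minor. Two given sets of size $j$ have $j!$ matchings, so

$$\mathbb E_{W_1}\det(M-K)=\sum_jj!\,c_{jj}(\gamma). \tag{18}$$

The map $(a,b)\mapsto(\gamma,r)=(b-a,ab)$ is a bijection from the open quadrant onto $\mathbb R\times(0,\infty)$. Its Jacobian has absolute value $a+b$, and $a^2+b^2=\gamma^2+2r$. Thus, for any function $\chi\ge0$,

$$\sqrt{2\pi}\ \mathbb E\big[(a+b)\mathbf 1_{a,b>0}\,\chi(b-a)(ab)^j\big]=\mathbb E\chi(\gamma)\int_0^\infty r^je^{-r}dr=j!\ \mathbb E\chi(\gamma).$$

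Together with (17) and (18), this proves (16).

**Integration.** Suppose first that $T$ is $C^1$. Perturb the two equations to $T(x)-Kx=\xi$ and $T(x)-\mathcal K(x)=\xi$, where $\xi$ is independent and has density $p_\xi$. Let $\Phi\ge0$ be continuous, with compact support in $\{s\ne0,\rho\ne0\}$. The map $T-K$ is a diffeomorphism, so changing variables from $\xi$ to $x$ gives

$$\mathbb E\,\Phi(x,Kx)=\int\mathbb E\big[\Phi(x,Kx)\,p_\xi(T(x)-Kx)\det(\nabla T(x)-K)\big]\,dx.$$

Apply (16) under the integral. By (15), $T-\mathcal K$ is injective on the open set $\{s,\rho\ne0,\ a,b>0\}$, and by (17) its Jacobian is positive there. Changing variables back gives, for the perturbed equations,

$$\mathbb E\,\Phi(x,Kx)\le\sqrt{2\pi}\ \mathbb E\big[(a+b)\,\Phi(\tilde x,\mathcal K(\tilde x));\ \tilde x\text{ exists}\big]. \tag{19}$$

**Removing the perturbation.** In general, write $T=cI+T_0$ with $c>0$ and $T_0$ maximal monotone. Define $T_k$ by replacing $T_0$ with its Yosida approximation of parameter $1/k$, mollified at scale $k^{-2}$. Take $|\xi|\le1/k$. If $x_k\to x$ and $T_k(x_k)\to\zeta$, then $\zeta\in T(x)$, because the graph of $T_0$ is closed.

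The perturbed primary solutions are bounded by strong monotonicity, so they converge to the primary solution. Any limit of perturbed auxiliary solutions within the support of $\Phi$ is the auxiliary solution. Since $a+b\le|e|+|g|$, the reverse Fatou lemma carries (19) to the limit. An inequality between finite measures that holds for all such $\Phi$ holds for all Borel subsets of $\{s,\rho\neq0\}$. ∎

### A.2 Application to M-estimation

Condition on $(s^0,z,y)$. Then

$$X=z\,(s^0)^T/|s^0|^2+W/\sqrt P,$$

where $W$ is standard Gaussian on the complement of $s^0$. Write $S=s+t\,s^0/|s^0|$ with $s=S^\perp$, and put $\rho=R/\sqrt P$. The optimality conditions become $Kx\in T(x)$, where $T(x)$ consists of the vectors

$$\Big(U^\perp,\ \ -\sqrt P\,\big(Z-tz/|s^0|\big),\ \ (s^0\cdot U-z\cdot R)/|s^0|\Big),\qquad U\in\partial\sigma(S),\quad Z\in\partial\mathcal L^*(-R).$$

For a regular program, this is the subdifferential of a strongly convex function plus a skew linear map. Theorem 1 therefore applies. Setting $g=w^\perp$ and $e=-w'$ gives (5) and (6).

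We make two reductions for SM C and SM D.

First, we take the pairs $(z_\mu,y_\mu)$ to be iid and independent of $s^0$, with $z_\mu\sim\mathcal N(0,\kappa)$. In the true model, the conditional variance of $z_\mu$ is $\|s^0\|^2=\kappa+O_{\mathbb P}(P^{-1/2})$. On each event $|\|s^0\|^2-\kappa|\le C/\sqrt P$, the likelihood ratio of the true model to the modified one has bounded second moment. Events of vanishing probability therefore transfer to the true model, uniformly.

Second, we may ignore the exceptions $S^\perp=0$ and $R=0$ in (7). Translate the graphs of $\partial\sigma$ and $\partial\mathcal L$ by small independent random vectors with densities. This gives another regular program, and translates the graph of $T$ by a vector $(\xi,\xi')$ with a density. The new solution is $\xi+(T-K)^{-1}(K\xi-\xi')$. It has a density, and it converges to the original solution as the translations shrink. The estimates below hold for all sufficiently small translations, so they pass to the limit.

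## B Proof of Lemma 2

In this section, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are normalized by $n$.

**Closedness.** Let $(\pi_j,k_j)\to(\pi,k)$, with $k_j\in\mathcal S(\pi_j)$ witnessed by $f_j$. Let $p_j(h\mid x)$ be the Gaussian density of $h$ under $\pi_j$, and $p$ its limit. Work in $L^2$ of the law of $(y,x)$ times Lebesgue measure in $h$.

The functions $f_j\sqrt{p_j}$ are bounded in this space, so a subsequence converges weakly to some $f\sqrt p$. On bounded sets of $(x,h)$, the densities converge uniformly and are bounded below, so $f_j\to f$ weakly there. Dependence on $(y,h)$ alone, monotonicity and Lipschitz bounds are closed convex conditions, and hence pass to $f$.

The functions $x\sqrt{p_j}$ and $\tau_j^{-1}(h-\theta_jx)\sqrt{p_j}$ converge strongly, so the two linear statistics converge. The second moment is weakly lower semicontinuous. Thus $k\in\mathcal S(\pi)$.

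**Separation.** Let $k\notin\mathcal S(\pi)$, and separate them strictly by a linear functional $\Lambda$ that is larger at $k$. Its third coefficient is nonpositive, since $k_3$ can be increased freely within $\mathcal S(\pi)$. Decreasing that coefficient slightly and rescaling, we may take it to be $-1/2$. On the statistics of a vector $u$, the functional is then

$$\Lambda(u)=\langle\ell,u\rangle-\tfrac12\|u\|^2=\tfrac12\|\ell\|^2-\tfrac12\|\ell-u\|^2,\qquad \ell=l_1x+l_2w.$$

Put $V(\pi)=\sup_{\mathcal S(\pi)}\Lambda$. Near-maximizers are bounded, so closedness makes $V$ upper semicontinuous. Choose $\epsilon,\delta>0$ such that $\pi'=\pi+\delta(l_1,l_2,1)$ has a positive second coordinate and $V(\pi')<\Lambda(k)-4\epsilon$.

**Reduction to Lipschitz maps.** We use a tilt, in the spirit of the oracle perturbation in [7]. A response $u$ maximizes $\langle h,u\rangle-\frac A2\|u\|^2-\Psi(u)$, where $\Psi$ is a rescaling of $\varphi$ or $\varphi^*$. Let $u'$ maximize this objective plus $\delta\Lambda$. Then $\Lambda(u')\ge\Lambda(u)$, which also bounds $\|u'\|$ when $\|\ell\|$ is bounded. Moreover, $u'$ is a response whose parameter is shifted by $\delta(l_1,l_2,1)$. In particular, its value of $A$ is at least $\delta$.

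For $A>0$, after renaming $\nu$, the two kinds of response in (8) are

$$u_\nu=\frac1c\operatorname{prox}_{\nu\varphi}(ch/A)\qquad\text{and}\qquad u_\nu=\frac1A\Big(h-\frac1c\operatorname{prox}_{\nu\varphi}(ch)\Big). \tag{20}$$

These are Lipschitz in $(x,w)$, uniformly in $\varphi$, $\nu$ and $c$. By nonexpansiveness of the proximal map, each of the following changes $\Lambda(u')$ by an arbitrarily small amount:

- replacing the parameter by $\pi'$, provided $O$ is small;
- rounding $c$ to a fine geometric grid, which has $O(\log n)$ points;
- truncating the $x_i$ at a large fixed level.

The truncation also changes $V(\pi')$ arbitrarily little. We include in $\mathcal G_n$ the required bounds on $\|x\|$ and on the truncation error. The norm $\|w\|$ is bounded outside an exponentially unlikely event.

It remains to show, for bounded $x$ and fixed $\pi'$ and $c$, that

$$\sup_{\nu>0}\Lambda(u_\nu)\le V(\pi')+2\epsilon \tag{21}$$

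on $\mathcal G_n$, outside an event of exponentially small probability.

**One value of $\nu$.** Condition on $(y_i)$ and on $\varphi$. Any function of $(x,w)$ with bounded Lipschitz constant in $\|\cdot\|$ has variance $o(1)$. It lies within any fixed distance of its mean with probability $1-e^{-\Omega(n)}$. For $w$ this is Gaussian concentration. For $x$ it follows from concentration in Hamming distance, since $\|x-x'\|\le C\sqrt{d_{\rm Ham}(x,x')/n}$.

Given all the other coordinates, $(u_\nu)_i$ is a nondecreasing, $(1/A)$-Lipschitz function of $h_i$. Therefore

$$\mathbb E\big[\Lambda(u_\nu)\mid(y_i),\varphi\big]\le\frac1n\sum_iV_1(y_i),\qquad V_1(y)=\sup_f\ \mathbb E\big[\ell f(h)-\tfrac12f(h)^2\mid y\big],$$

where $f$ ranges over such functions. The supremum can be restricted to a countable dense family, so $\mathbb EV_1(y)=V(\pi')$. Include the law of large numbers for $V_1(y_i)$ in $\mathcal G_n$. Concentration of $\|\ell\|$ and $\|\ell-u_\nu\|$ now gives $\Lambda(u_\nu)\le V(\pi')+\epsilon$, outside an exponentially unlikely event.

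**All values of $\nu$.** Let $Y$ be the argument of the proximal map in (20). Put $Y_\nu=\operatorname{prox}_{\nu\varphi}(Y)$ and $d_\nu=\|Y-Y_\nu\|/c$. The points $Y_\nu$ are projections of $Y$ onto decreasing sublevel sets of $\varphi$. Hence $d_\nu$ is continuous and nondecreasing, and

$$\|u_\nu-u_{\nu'}\|^2\le C\,|d_\nu^2-d_{\nu'}^2|. \tag{22}$$

Extend the family by limits to $\nu=0$, and to $\nu=\infty$ if $d_\nu$ stays bounded. A violation of (21) has bounded $\|u_\nu\|$, and hence $d_\nu\le C_1$ for a fixed $C_1$.

Starting at $\nu=0$, choose grid points between which the conditional mean of $d_\nu$ increases by a small amount $\delta_1$. Stop when the mean exceeds $C_1+1$, or at $\nu=\infty$. The number of points is bounded independently of $\varphi$ and $n$.

Outside an exponentially unlikely event, $d_\nu$ is within $\delta_1$ of its mean at every grid point. By monotonicity and (22), every $u_\nu$ with $d_\nu\le C_1$ is then within $O(\sqrt{\delta_1})$ of a grid response. Applying the bound for one value of $\nu$ at the grid points proves (21). ∎

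## C Proof of Theorem 3(i)

Let $\alpha<\alpha^*(v)$. Write $\cos S=\langle s^0,S\rangle/(\|s^0\|\|S\|)$ and $c_v=\sqrt{q/\kappa}$.

**Step 1: a forbidden range of angles.** We claim that there are $\delta_0,c_0>0$ and events $\mathcal G$, determined by $(s^0,z,y)$ and of probability tending to one, such that for every regular program and all large $P$,

$$\mathbb P\big(\mathcal G,\ \ |\cos\hat s-c_v|<\delta_0,\ \ P^{-3/4}<\|\hat s\|<P^{3/4}\big)\le e^{-c_0P}. \tag{23}$$

By (7), it suffices to prove this for the auxiliary solution $(S,R)$. By the choice of $\mathcal G$, and outside an exponentially unlikely event, we may assume the following: $\|s^0\|^2$ is arbitrarily close to $\kappa$; $\langle w,s^0\rangle$ is arbitrarily small; and $\|z\|$, $\|w\|$, $\|w'\|$ are bounded.

Put $\bar S=\sqrt q\,S/\|S\|$ and $\bar R=R/\|R\|$, and compute $(A,B,\beta)$ from (6) using these vectors. When $\cos S$ is near $c_v$, the norm $\|\bar S^\perp\|$ is near $\tau=\sqrt{qv/\kappa}>0$. So $(A,B,\beta)$ lies in a fixed compact set, with $A,B\ge0$.

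By (5), $\bar S$ is a response of the first kind for $\sigma$. Here $x=s^0$, there is no side information, and the outputs $y$ count as independent randomness. Likewise, $-\bar R$ is a response of the second kind for $\mathcal L$, with $x=z$ and side information $y$. Both have $c=\|S\|/\sqrt q$. For small $\delta_0$, their parameters and statistics are arbitrarily close to

$$\big((\beta,1,A),\ (q,B,q)\big)\qquad\text{and}\qquad\Big(\big(\tfrac q\kappa,\tau,B\big),\ \big(\tfrac{Aq-\beta\kappa}\alpha,\tfrac{A\tau}\alpha,\tfrac1\alpha\big)\Big).$$

Suppose both triples of statistics belonged to their sets $\mathcal S$. The witnessing functions $F$ and $-G$ would form a normalized solution of (11)–(12). By (13), this would give $\alpha^*(v)\le\alpha$, a contradiction.

So at each point $(A,B,\beta)$ of the compact set, Lemma 2 excludes a neighborhood for one of the two responses. A finite subcover proves (23).

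**Step 2: smaller angles are also forbidden.** Consider a regular program whose regularizer is finite everywhere. Include in $\mathcal G$ the event $\max_i|s^0_i|\le P^{1/3}$.

Suppose $\|\hat s-s^0\|^2<v+\delta$, with $\delta$ small. Then $\cos\hat s>c_v-\delta_0/2$, and $\|\hat s\|$ lies between two positive constants. Among the $2P$ vectors $\pm\sqrt P\,e_i$, where $e_i$ are the coordinate vectors, choose $\zeta$ with $\langle\zeta,\hat s\rangle\ge\|\hat s\|/\sqrt P$. On $\mathcal G$ we have $\cos\zeta=o(1)$.

Let $S_r$ be the minimizer under the additional constraint $\|S-\zeta\|\le r$. This is again a regular program. The path $S_r$ runs from $\zeta$ at $r=0$ to $\hat s$ at $r_0=\|\hat s-\zeta\|$, and is constant afterwards.

For $r\le r'\le r_0$, the point $S_r$ is the projection of $\zeta$ onto a sublevel set of the objective that contains $S_{r'}$. Therefore $\langle\zeta-S_r,\ S_{r'}-S_r\rangle\le0$. This gives

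$$\|S_{r'}-S_r\|^2\le r'^2-r^2,\qquad \langle\zeta,\hat s\rangle\le\langle S_r,\ \zeta+\hat s\rangle.$$

The second inequality shows $\|S_r\|\ge c/\sqrt P$, and clearly $\|S_r\|\le C$. By the first, $\cos S_r$ changes by $O(P^{-1/2})$ between consecutive points of the grid $r^2\in P^{-2}\mathbb Z$.

Some grid point therefore satisfies $|\cos S_r-c_v|<\delta_0$. There are only $O(P^3)$ possible pairs $(\zeta,r)$, and each defines a fixed regular program. By (23),

$$\mathbb P\big(\|\hat s-s^0\|^2<v+\delta\big)\le\mathbb P(\mathcal G^c)+CP^3e^{-c_0P}. \tag{24}$$

**Step 3: arbitrary convex functions.** Fix $N$ and $P$. Given any program (2), replace $\mathcal L$ and $\sigma$ by their Moreau envelopes with parameter $\epsilon'$, and add $\epsilon|s|^2$. The resulting program satisfies (24).

Whenever the original program has a minimizer, the new minimizers converge to its least-norm minimizer as $\epsilon'\downarrow0$ and then $\epsilon\downarrow0$. The event in (24) is open, and the bound does not depend on the program. Fatou's lemma therefore gives (24) for every convex M-estimator. ∎

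## D Proof of Theorem 3(ii)

Choose $\alpha_0\in(\alpha^*(v),\alpha)$ and a normalized solution of (11)–(12) at density $\alpha_0$. The values $m=q>0$ and $\beta>0$ stay fixed throughout.

We use the following *smoothing* operation. Lower $\hat\tau^2$ by some amount, and convolve $F$ with a Gaussian of that variance. This is a conditional expectation, so it preserves (11). It also preserves monotonicity and the Lipschitz bound. It lowers $\mathbb EF^2$, strictly when $F$ is nonconstant. The same operation applies to $\tau^2$ and $G$.

**Step 1: make all inequalities strict.** Multiply $G$ by $\alpha_0/\alpha$. Then (11) holds at density $\alpha$, and both inequalities on $G$ in (12) are strict. Smooth $F$ slightly, so that its norm inequality becomes strict too.

At least one of $\mathbb Es^0$ and $\mathbb E[z\mid y]$ is not identically zero. To see this, note that (11) gives

$$\mathbb E\,s^0\big(H-AF(H)\big)=\beta\kappa-Am=\alpha\,\mathbb E\,zG.$$

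If $\mathbb Es^0=0$, the left side is nonnegative, since $H-AF(H)$ is nondecreasing in $H$. If $\mathbb E[z\mid y]=0$, then $z$ is almost surely nondegenerate given $y$. The right side is then negative unless $G(y,\cdot)$ is almost surely constant, in which case it is zero and $A=0$. If both means vanished, we would get $\beta=0$, a contradiction.

We now arrange that $\operatorname{Lip}F<1/A$, with $\operatorname{Lip}F$ finite, in one of three ways.

- If $A=0$, approximate $F$ in $L^2$ by a nondecreasing Lipschitz function, rescaled to preserve $m$.
- If $A>0$ and $\mathbb Es^0\ne0$, replace $F$ by $(1-\epsilon)F+\epsilon m/\mathbb Es^0$.
- Otherwise, put $\bar z=\mathbb E[z\mid y]$. Replace $G$ by $(1-\epsilon)G+\epsilon\beta\kappa\,\bar z/(\alpha\,\mathbb E\bar z^2)$, and $A$ by $(1-\epsilon)A$.

In each case, reset $B=\mathbb EF'$. Then (11) still holds. For a small enough change, all four inequalities in (12) are strict.

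**Step 2: remove the slack in the norms.** Consider all pairs $(\tau,\hat\tau)$, between zero and their current values, for which the correspondingly smoothed functions satisfy (12). This set is nonempty and compact. Choose a point minimizing $\tau+\hat\tau$.

Both norm inequalities are equalities at this point. Indeed, $\mathbb EF^2\ge m^2/\kappa$ by Cauchy–Schwarz. Strictness in the first inequality would therefore let us lower $\tau$, which preserves the second. Strictness in the second would likewise let us lower $\hat\tau$. Hence

$$\mathbb EF^2=m^2/\kappa+\tau^2\le q,\qquad \alpha\,\mathbb EG^2=\hat\tau^2. \tag{25}$$

Both $\tau$ and $\hat\tau$ are positive, for the following reasons.

- If $\hat\tau=0$, then $G(y,\Omega)=0$ almost surely, so $\beta\kappa=Am$ and $A>0$. This forces $\tau=0$, since otherwise $G(y,\cdot)$ would vanish identically and give $A=0$.
- If $\tau=0$, then $F(H)=ms^0/\kappa$ almost surely. This forces $\hat\tau=0$, since a nonconstant $s^0$ cannot be recovered exactly from an observation with Gaussian noise.

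So if either vanishes, both do, and $F(\beta s^0)=\beta s^0/A$. This contradicts $\operatorname{Lip}F<1/A$.

**Step 3: the estimator.** Define scalar functions $\sigma$ and $\mathcal L$ by (14). Since $\operatorname{Lip}F<1/A$, the regularizer is strongly convex. Since $\operatorname{Lip}G<1/B$, the loss is convex with Lipschitz derivative. The separable program (3) is therefore regular, with constants independent of the dimension.

Define vectors coordinatewise by

$$S^\circ=F(\beta s^0+\hat\tau w),\qquad R^\circ=G\big(y,\ (m/\kappa)z+\tau w'\big).$$

Evaluate (6) at $(S^\circ,R^\circ)$. By the law of large numbers, Gaussian integration by parts, (11) and (25), the four coefficients converge to $m/\kappa$, $A$, $B$ and $\beta$. Also $\|S^{\circ\perp}\|\to\tau$ and $\|R^\circ\|\to\hat\tau$.

Both vectors are Lipschitz in $(w,w')$, so Gaussian concentration applies. For $(s^0,z,y)$ in an event of probability tending to one, these limits hold to any fixed accuracy outside an event of exponentially small conditional probability. By (14), $(S^\circ,R^\circ)$ then satisfies (5) with residual at most $\epsilon$ in $\|\cdot\|$. Its coefficients $A$ and $B$ from (6) are at least $-\epsilon$.

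Let $(S,R)$ be the auxiliary solution, if it exists, and put $d^2=\|S-S^\circ\|^2+\|R-R^\circ\|^2$. Strong monotonicity and (15) give

$$c\,d^2\le C\epsilon\,(1+d).$$

Thus $\langle s^0,S\rangle$ and $\|S\|^2$ are arbitrarily close to $m$ and $\mathbb EF^2$, outside an exponentially unlikely event. By (7), the actual minimizer satisfies

$$\langle s^0,\hat s\rangle\to m=q,\qquad \|\hat s\|^2\to\mathbb EF^2\le q$$

in probability. Its error therefore converges to

$$\kappa-2q+\mathbb EF^2\le\kappa-q=v.\qquad∎$$
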